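# A Short Proof of the Oracle Inequality for Model Selection in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the problem of choosing, from offline data, an action-value function with a small Bellman error out of a countable list. Farahmand and Szepesvári (2011) proved an oracle inequality for their selection rule, BErMin, by combining an abstract model selection theorem, noncentral tail bounds, and Samson's concentration inequality for dependent empirical processes. We give a proof that needs none of these. It rests on one supermartingale, which is verified by the inequality $1-x\le e^{-x}$ and which compares each candidate directly with an oracle's choice. The argument is self-contained, covers Markovian data on general state spaces, and gives smaller constants. It also shows that the forgetting time in the bound can be replaced by its square root.

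**Key words** Reinforcement learning, model selection, complexity regularization, oracle inequality, Markov chains, supermartingales

## 1 Introduction

A reinforcement learning algorithm run with several function approximators produces several action-value functions, and in the offline setting one must choose among them using recorded transitions alone. The Bellman error is a natural criterion, but its plug-in estimate is biased. The BErMin algorithm of Farahmand and Szepesvári (2011), hereafter FS, handles this by estimating the Bellman backup of each candidate by regression and charging the candidate for the regression error. The main result of FS, their Theorem 2, says that the selected function is as good as the best candidate, up to a constant factor, the regression error, a complexity penalty, and a remainder of order $1/n$.

The difficulty is to obtain the $1/n$ remainder from dependent data. FS start from an inequality of Samson (2000) for suprema of empirical processes, whose proof uses couplings and transportation inequalities (their Theorem 4). They convert its two tails into noncentral bounds (their Lemmas 1 and 2). These are then fed to an abstract selection theorem modeled on Bartlett et al. (2002) (their Theorem 1). We know of no other proof of the result. Later work on offline model selection, such as Lee et al. (2022), Zitovsky et al. (2023) and van der Laan et al. (2026), studies different selection rules, and Garnier et al. (2022) treat hold-out selection of predictors for Markov chains.

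One could try to substitute another concentration result for Samson's. The Bernstein inequalities of Paulin (2015), or the finite-state Chernoff bounds of Chung et al. (2012) and Saks et al. (2026), would move the work into a different citation. Short proofs are available for Hoeffding-type inequalities (Glynn and Ormoneit 2002; Kachaiev 2026), but these lead to a remainder of order $n^{-1/2}$. The elementary Bernstein-type bound of Huang and Li (2024) has the standard deviation where a $1/n$ remainder calls for the variance.

In this paper the whole chain of results, Samson's inequality included, is replaced by one lemma proved from the definitions (Section 5.1). The idea is to track a constant plus the conditional expectation of the remaining sum. Mixing keeps this quantity in an interval $[1,r]$, and this alone compares empirical and true means up to the factor $r$. There is no variance to estimate, no coupling or blocking, and no parameter to optimize. The oracle inequality then follows from a union bound and the definition of the selected index (Section 5.2).

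The ingredients have a history. Adding the conditional expectation of the future sum is the martingale approximation of Gordin (1969). It appears as the Poisson equation in Glynn and Ormoneit (2002) and as the perturbed test function in Kushner (1984). Our supermartingale is a finite-horizon variant of the multiplicative martingale of Donsker and Varadhan (1975), which Cerf (2022) also uses for non-asymptotic bounds. Comparing every candidate with a fixed one under a penalty-weighted union bound is standard in complexity regularization (cf. Barron 1991). Our contribution is the combination in Lemma 1 and the proof that it yields.

Sections 2–4 recall the setting and the algorithm of FS. The entire proof is in Section 5.

## 2 Background

### 2.1 Markov Decision Processes

Consider a Markov Decision Process (MDP) with measurable state space $\mathcal X$, finite action set $\mathcal A$, discount factor $0\le\gamma<1$, and kernel $P(\cdot,\cdot|x,a)$ giving the joint law of the reward and the next state. The Bellman optimality operator is

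$$(T^*Q)(x,a)=\int\Big(u+\gamma\max_{a'}Q(y,a')\Big)P(du,dy|x,a).$$

Our proof uses no property of this operator.

### 2.2 Offline Data and the Forgetting Time

A dataset consists of transitions $(X_i,A_i,R_i,X_i')$, $1\le i\le n$. It meets the *standard offline sampling assumption* of FS if the states have a common law, $A_i\sim\pi_b(\cdot|X_i)$ for a fixed behavior policy $\pi_b$, $(R_i,X_i')\sim P(\cdot,\cdot|X_i,A_i)$, and the transitions either are independent or form one trajectory, $X_{i+1}=X_i'$.

Let $Z_i=(X_i,A_i)$, and let $\nu$ be the common law of these pairs. We write

$$\nu f=\int f\,d\nu,\qquad \nu_nf=\frac1n\sum_{i=1}^nf(Z_i),\qquad \|Q\|_\nu^2=\nu(Q^2).$$

Under either sampling scheme the states form a Markov chain, whose kernel we call $K$. Besides $Z_i\sim\nu$, we use only the following fact: given $(Z_1,\dots,Z_{i-1},X_i)$, the law of $A_i$ is $\pi_b(\cdot|X_i)$ and the law of $X_{i+1}$ is $K(\cdot|X_i)$.

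**Definition 1 (Forgetting time)** *Let $d_0=1$ and, for $s\ge1$, let*

$$d_s=\sup_{x,y}\|K^s(\cdot|x)-K^s(\cdot|y)\|_{\rm TV}.$$

*Let $\Gamma_N$ be the $N\times N$ upper-triangular matrix with $(i,l)$ entry $\sqrt{d_{l-i}}$ for $i\le l$. The forgetting time is $\tau=\sup_N\|\Gamma_N\|^2$, where $\|\cdot\|$ is the Euclidean operator norm.*

Here $\|\mu-\mu'\|_{\rm TV}=\sup_U|\mu(U)-\mu'(U)|$. Thus, if the values of $h$ lie in an interval of length $D$, those of $K^sh$ lie in an interval of length $Dd_s$. Since the first row of $\Gamma_N$ has norm at most $\|\Gamma_N\|$,

$$1\le\sum_{s\ge0}d_s\le\tau.\tag{1}$$

This is all we need about $\tau$. In particular, the convention that doubles the total variation norm is also covered, as it only increases $\tau$.

## 3 Problem Definition

We are given finitely or countably many action-value functions $Q_1,Q_2,\dots$, with Bellman errors

$$E_k=\|Q_k-T^*Q_k\|_\nu^2.$$

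The task is to compute from the data an index $\hat k$ for which $E_{\hat k}$ is comparable to the smallest of these errors.

## 4 The Model Selection Algorithm (BErMin)

BErMin takes a confidence level $0<\delta\le1$, a tuning parameter $0<a<1$, a bound $B>0$, and $\tau$. Put

$$\kappa=\frac1{(1-a)^2},\qquad \lambda=\frac{(1-a)^2a\,n}{16B^2\tau(1+a)}.$$

1. Split the data into $\mathcal D'_m$ and $\mathcal D''_n$, with $m$ and $n$ transitions. From now on, $\nu_n$ averages over $\mathcal D''_n$.
2. Fix numbers $\delta'_k>0$ with sum $\delta/2$, and deterministic penalties $C_k$ with
$$S=\sum_{k\ge1}e^{-\lambda C_k}<\infty.\tag{2}$$
3. For each $k$, regress $R+\gamma\max_{a'}Q_k(X',a')$ on $(X,A)$ using $\mathcal D'_m$, at confidence level $\delta_k'$. The regression procedure returns an estimate $\tilde Q_k$ of $T^*Q_k$ and an error bound $\bar b_k$.
4. With $f_k=(Q_k-\tilde Q_k)^2$, return
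$$\hat k\in\operatorname*{argmin}_{k\ge1}\big\{\kappa\,\nu_nf_k+\bar b_k+C_k\big\}.\tag{3}$$

For an infinite list, (2) forces $C_k\to\infty$, so this minimum and all those below are attained.

## 5 Theoretical Analysis

We first prove an exponential inequality for a pair of functions (Section 5.1). We then apply it to a candidate and an oracle's choice (Section 5.2).

### 5.1 A Generic Comparison Inequality

A selection rule errs when a poor candidate looks too good or a good candidate looks too poor. The following lemma controls both effects at once.

**Lemma 1** *Let the standard offline sampling assumption hold with forgetting time $\tau<\infty$, and let $f,g:\mathcal X\times\mathcal A\to[0,M]$ be measurable. For $a>0$, put $r=1+2a$ and $\theta=\frac{a}{4M\tau(1+a)}$. Then*

$$\mathbb E\exp\Big\{n\theta\Big(\frac{\nu f}{r}-\nu_nf+\nu_ng-r\,\nu g\Big)\Big\}\le1.$$

*Proof* The function $F=\theta(rg-f)$ takes values in an interval of length $D=\theta(r+1)M=a/(2\tau)$. Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_i$, and define

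$$\xi_i=F(Z_i)-\nu F,\qquad W_i=1+a+\sum_{l=i}^n\mathbb E_i\xi_l\quad(1\le i\le n),\qquad W_{n+1}=1+a.$$

We first bound $W_i$. Clearly $|\xi_i|\le D$. For $l>i$, with $h(x)=\sum_{a'}\pi_b(a'|x)F(x,a')$, we have

$$\mathbb E[F(Z_l)\,|\,Z_1,\dots,Z_i,X_{i+1}]=(K^{l-i-1}h)(X_{i+1}).$$

So $\mathbb E_iF(Z_l)$ and $\nu F=\mathbb EF(Z_l)$ are both averages of the function $K^{l-i-1}h$, and hence $|\mathbb E_i\xi_l|\le Dd_{l-i-1}$. By (1), $|W_i-(1+a)|\le D(1+\tau)\le a$, that is,

$$1\le W_i\le r.\tag{4}$$

The exponent in the lemma is $\eta_1+\dots+\eta_n$, where

$$\eta_i=\theta\Big(\frac{\nu f}{r}+g(Z_i)\Big)-\theta\big(f(Z_i)+r\,\nu g\big).$$

Both brackets are nonnegative. Using $W_i\le r$ on the first and $W_i\ge1$ on the second gives

$$\eta_iW_i\le\theta\big(\nu f+rg(Z_i)\big)-\theta\big(f(Z_i)+r\,\nu g\big)=\xi_i.$$

Therefore

$$\mathbb E_iW_{i+1}=W_i-\xi_i\le(1-\eta_i)W_i\le e^{-\eta_i}W_i.$$

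Multiplying by $e^{\eta_1+\dots+\eta_i}$, which is a function of $Z_1,\dots,Z_i$, shows that $e^{\eta_1+\dots+\eta_{i-1}}W_i$, $1\le i\le n+1$, is a supermartingale. Since each $\xi_l$ has mean zero,

$$(1+a)\,\mathbb Ee^{\eta_1+\dots+\eta_n}\le\mathbb EW_1=1+a.\qquad\square$$

### 5.2 The Oracle Inequality

We work under Assumption 1 of FS, restated as follows.

**Assumption 1**

1. *Conditionally on $\mathcal D'_m$, the dataset $\mathcal D''_n$ meets the standard offline sampling assumption, with state-action law $\nu$ and forgetting time $\tau<\infty$.*
2. *The functions $Q_k$ are deterministic, and $Q_k$, $\tilde Q_k$, $T^*Q_k$ are bounded in absolute value by $B$.*
3. *The pair $(\tilde Q_k,\bar b_k)$ is $\sigma(\mathcal D'_m)$-measurable, $\bar b_k\in[0,4B^2]$, and $\|\tilde Q_k-T^*Q_k\|_\nu^2\le\bar b_k$ with probability at least $1-\delta'_k$.*

*Remark 1* The first item merges items 1 and 5 of FS in the way their proof uses them: they apply Samson's inequality under $\mathbb P(\cdot|\mathcal D'_m)$. When the two datasets are independent, the conditioning has no effect. FS also tacitly take the penalties to be nonnegative. Appendix A shows that their bound fails without either convention, so neither is a new restriction.

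**Theorem 1 (Oracle inequality for BErMin)** *Let Assumption 1 and (2) hold, with $0<a<1$ and $0<\delta\le1$. With probability at least $1-\delta$, the following hold.*

*(A) For penalties of any sign,*

$$E_{\hat k}\le2\min_{k\ge1}\Big\{\frac{1+2a}{(1-a)^2}\big(2E_k+3\bar b_k\big)+C_k\Big\}+\frac{32B^2\tau(1+a)}{(1-a)^2a\,n}\ln\frac{2S}{\delta}.$$

*(B) For nonnegative penalties,*

$$E_{\hat k}\le4(1+a)\min_{k\ge1}\Big\{\frac{2E_k}{(1-a)^2}+\frac{3\bar b_k}{(1-a)^2}+2C_k\Big\}+\frac{96B^2\tau(1+a)}{(1-a)^2a\,n}\ln\frac{4S}{\delta}.$$

Part (B) is Theorem 2 of FS, with its original constants. Part (A) is a sharper form.

*Proof* Put $r=1+2a$ and $t=\lambda^{-1}\ln(2S/\delta)$. Note that $\kappa\ge(1+a)^2\ge r$. Let $j$ be the smallest index minimizing $\kappa r\,\nu f_k+\bar b_k+C_k$.

Given $\mathcal D'_m$, the index $j$ and the functions $f_k$ are fixed. We may thus apply Lemma 1 conditionally, with $f=f_k$, $g=f_j$ and $M=4B^2$, for which $n\theta=\lambda\kappa$. By Markov's inequality,

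$$\kappa\Big(\frac{\nu f_k}{r}-\nu_nf_k+\nu_nf_j-r\,\nu f_j\Big)\le C_k+t\tag{5}$$

fails with probability at most $e^{-\lambda(C_k+t)}$. These bounds sum to $Se^{-\lambda t}=\delta/2$, and so do the $\delta'_k$. Hence, with probability at least $1-\delta$, both (5) and $\|\tilde Q_k-T^*Q_k\|_\nu^2\le\bar b_k$ hold for all $k$.

On this event, the inequality $(u+v)^2\le2u^2+2v^2$ gives, for all $k$,

$$E_k\le2(\nu f_k+\bar b_k),\qquad \nu f_k\le2(E_k+\bar b_k).\tag{6}$$

Therefore

$$\begin{aligned}
\tfrac12E_{\hat k}&\le\frac\kappa r\,\nu f_{\hat k}+\bar b_{\hat k}&&\text{by (6) and }\kappa\ge r\\
&\le\big(\kappa\,\nu_nf_{\hat k}+\bar b_{\hat k}+C_{\hat k}\big)-\kappa\,\nu_nf_j+\kappa r\,\nu f_j+t&&\text{by (5)}\\
&\le\kappa r\,\nu f_j+\bar b_j+C_j+t&&\text{by (3)}\\
&\le\min_{k\ge1}\big\{\kappa r\,(2E_k+3\bar b_k)+C_k\big\}+t&&\text{by the choice of }j\text{, (6) and }\kappa r\ge1.
\end{aligned}$$

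This is Part (A).

For Part (B), note that $S\ge e^{-\lambda C_k}$ implies $C_k+t\ge0$. So, when $C_k\ge0$,

$$2(C_k+t)\le6(C_k+t)\le8(1+a)C_k+\frac6\lambda\ln\frac{4S}\delta.$$

Together with $2r\le4(1+a)$, this shows that the bound in (A) is at most the bound in (B). $\square$

*Remark 2* The proof works for any number $\tau$ that satisfies (1). The square root of the forgetting time is such a number, because $d_s\le1$ and, by monotone convergence,

$$\sum_{s\ge0}d_s\le\sum_{s\ge0}\sqrt{d_s}=\lim_{N\to\infty}\frac{\mathbf 1^\top\Gamma_N\mathbf 1}{N}\le\sqrt\tau.$$

Theorem 1 therefore holds with $\sqrt\tau$ in place of $\tau$ throughout, including in $\lambda$ and $S$. This agrees with the linear dependence on the mixing time found by Chung et al. (2012) and Paulin (2015).

*Remark 3* The proof in FS asserts that the state-action chain has forgetting time at most that of the state chain. This can fail. If $\mathcal X=\mathcal A=\{0,1\}$, the actions are fair coin flips, and $X_{i+1}=A_i$, then the states are independent but the pairs $Z_i$ are not. The index $l-i-1$ in the proof of Lemma 1 accounts for this one-step delay, so their theorem stands with the forgetting time of the state chain.

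## 6 Conclusion

We have derived the oracle inequality for BErMin from the two-sided bound (4), the inequality $1-x\le e^{-x}$, and a union bound. No outside concentration result is used. The constants are smaller than the original ones, and the dependence in the data enters only through $\sum_sd_s$.

### Future Work

The bound (4) relies on mixing that is uniform over starting states. For chains that satisfy only a drift condition, $W_i$ need not stay in a fixed interval, and we do not know whether an equally short argument exists there.

## Appendix

## A Necessity of the Two Conventions

This appendix justifies Remark 1. It is not used in the proof.

*Nonnegative penalties.* Subtracting a constant $c>0$ from every $C_k$ leaves $\hat k$ unchanged and multiplies $S$ by $e^{\lambda c}$. The bound in (B) then decreases by $(2+8a)c$, so it is negative for large $c$. The bound in (A) does not change.

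*Conditioning on $\mathcal D'_m$.* Suppose we required only that the forgetting time be $\tau$ unconditionally and that each single $Z_i$ have law $\nu$ given $\mathcal D'_m$. Then (B) would be false, as the following example shows.

Take one action, zero rewards and $\gamma=0$, so that $T^*Q=0$ for every $Q$. Let $\mathcal X$ be the vector space $\mathbb F_2^{\,n+7}$. Let $X_1,\dots,X_n$ and all next states be independent and uniform, so that $\tau=1$. Let the states in $\mathcal D'_m$ be the $m=n-1$ differences $X_i-X_1$, $i\ge2$. Each $X_i$ is then uniform given $\mathcal D'_m$.

Using $\mathcal D'_m$, choose a subspace $H$ of dimension $n-1$ that contains these differences. Its measure is $p=2^{-8}$. Set

$$Q_1=1,\quad\tilde Q_1=\mathbf 1_H,\quad\bar b_1=p,\qquad\text{and}\qquad Q_k=\tilde Q_k=0,\quad\bar b_k=2p\quad(k\ge2).$$

All the regression bounds hold surely. Take $B=1$, $a=1/2$, $\delta=p/2$ and $C_k=2\lambda^{-1}\ln k$.

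With probability $p>\delta$ we have $X_1\in H$. In that case every $X_i$ lies in $H$, so $\nu_nf_1=0$, $\hat k=1$ and $E_{\hat k}=1$. But the choice $k=2$ shows that the bound in (B) is at most $144p+O(1/n)$, which is less than $1$ for large $n$.
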